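# Best possible Galerkin discretization of inverse problems in Hilbert scales. The limits of self-regularization

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Ill-posed problems, self-regularization, Galerkin method, oversampling, maximal volume, white noise.

**Abstract.** We ask how accurately Galerkin's method can solve an ill-posed equation, without further regularization, when the subspace may be chosen at will. Let the operator obey $\|Ax\|\asymp\|x\|_{-a}$ in a Hilbert scale, let the solution have smoothness $\mu>0$, and measure the error in the basic space. For deterministic noise of level $\delta$, some subspace always gives the order $\delta^{\mu/(2\mu+a)}$. No symmetry or definiteness is needed. We construct an operator for which no subspace does better, although the problem itself allows the order $\delta^{\mu/(\mu+a)}$. The exponent remains sharp among operators with dense range.

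More generally, we find the exact order, for the worst operator, when $k$ design elements may lie outside the trial space. We treat both deterministic and white noise. Under white noise a loss occurs exactly when $\mu\ge1/2$.

The loss disappears if the operator acts along the scale as an isomorphism. In that case a sequence of square sections in one suitable orthonormal basis is order optimal for every smoothness.

## 1. Introduction and statement of the main problem

We consider the recovery of $x$ from

$$y_\delta=Ax+\delta\xi,\qquad 0<\delta\le1,\tag{1.1}$$

where $A$ is a compact operator in a real Hilbert space $X$. The noise is either deterministic, with $\|\xi\|\le1$, or Gaussian white noise.

Smoothness is measured in the Hilbert scale $X^\lambda$ with norms $\|x\|_\lambda=\|L^\lambda x\|$, where $Lf_j=jf_j$ for an orthonormal basis $f_1,f_2,\dots$ of $X$. For fixed $a>0$, the operator is linked to the scale *at level* $\lambda$ if

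$$d\|x\|_{\lambda-a}\le\|Ax\|_\lambda\le D\|x\|_{\lambda-a}.\tag{1.2}$$

The constants $d,D>0$ may depend on $\lambda$. Every injective operator with singular numbers $s_j(A)\asymp j^{-a}$ satisfies (1.2) at level $0$ if the $f_j$ are its right singular vectors.

For solutions with $\|x\|_\mu\le1$, $\mu>0$, the optimal order of accuracy in $X$ is $N^{-\mu}$, where

$$N=\delta^{-1/(\mu+a)}\quad\text{or}\quad N=\delta^{-1/(\mu+a+1/2)}$$

for deterministic or white noise, respectively. Mathé and Pereverzev [11] showed that $N$ is also the order of the number of observations required.

A *projection scheme* is a pair of finite dimensional spaces, the trial space $V$ and the design space $W$, such that $P_WA$ is injective on $V$. Here $P_W$ is the orthogonal projection onto $W$. The scheme returns

$$Ry_\delta:=\operatorname{argmin}\{\|P_W(Av-y_\delta)\|:\ v\in V\}.\tag{1.3}$$

Thus $R$ is linear and $RA=I$ on $V$. Since (1.3) has no penalty term, one speaks of self-regularization.

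By [11, Lemma 4 and Theorem 3], such a scheme is order optimal if $A$ acts along the scale, both spaces obey Jackson and Bernstein inequalities, and $\dim V=c_0\dim W$ for a suitable $c_0<1$. This oversampling is motivated there by an example of Böttcher [2], in which square sections of an invertible operator are singular. That example concerns one particular basis. It leaves open whether better spaces would make oversampling superfluous, and how much accuracy is lost otherwise.

Self-regularization has been studied by Natterer [14], Vainikko and Hämarik [16], Mathé and Schöne [12], and Hämarik, Kaltenbacher, Kangro and Resmerita [8]. Order optimality of Galerkin's method, $W=V$, is known when stability is assumed, or follows from definiteness or ellipticity; see also [3, 4, 9]. Rectangular sections are analyzed in [1]. Divergence results such as Seidman's [15] concern badly chosen spaces. For well-posed equations, the choice of the basis and the obstruction caused by a nonzero index are classical topics [6]. We know of no earlier sharp rate for the *best* Galerkin subspace of a general ill-posed equation.

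To measure the distance from Galerkin's method we call

$$\dim W-\dim(V\cap W)$$

the *defect* of the scheme. Defect zero means $W=V$. If $V\subset W$, the defect is the number of surplus observations. The errors of a scheme are

$$e^{det}=\sup_{\|x\|_\mu\le1,\ \|\xi\|\le1}\|x-Ry_\delta\|,\qquad e^{ran}=\sup_{\|x\|_\mu\le1}\big(\mathbf E\|x-Ry_\delta\|^2\big)^{1/2}.$$

Let $e_k^{det}(A,\delta)$ and $e_k^{ran}(A,\delta)$ be their infima over all schemes of defect at most $k$. The spaces may have any finite dimension and may depend on $A$, $\mu$ and $\delta$. Our problem is to determine these quantities.

The answer is given by

$$\rho_k^{det}(\delta)=N^{-\mu}+\big(\delta(k+1)^{-\mu}\big)^{\frac{\mu}{2\mu+a}}\tag{1.4}$$

and

$$\rho_k^{ran}(\delta)=\begin{cases}N^{-\mu},&\mu<1/2,\\[2pt] \Big(\delta\sqrt{\log\big(2+\tfrac N{k+1}\big)}\Big)^{\frac{\mu}{2\mu+a}},&\mu=1/2,\\[4pt] N^{-\mu}+\big(\delta(k+1)^{1/2-\mu}\big)^{\frac{\mu}{2\mu+a}},&\mu>1/2.\end{cases}\tag{1.5}$$

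Superscripts are dropped in statements that hold for both kinds of noise.

In Section 3 we prove $e_k\ge c\rho_k$ for an explicit operator which satisfies (1.2) at every level but is not onto. A second operator, with dense range, gives the same bound up to logarithms. Sections 4 and 5 establish $e_k\le C\rho_k$ for *every* operator satisfying (1.2) at level $0$. Section 6 removes the oversampling for isomorphisms along the scale, and Section 7 does so for Abel's equation of any order.

Throughout, the constants $c,C>0$ are independent of $\delta$, of the indices $j,k,n$, and of the scheme.

## 2. Examples and noise amplification in Hilbert scales

The lower bounds will be proved for the following two operators.

**Example 1.** Let $A_1f_j:=j^{-a}f_{2j}$. Then $\|A_1x\|_\lambda=2^\lambda\|x\|_{\lambda-a}$, so (1.2) holds at every level. The basis vectors with odd index are orthogonal to the range.

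**Example 2.** Define a permutation $\pi$ of $\mathbb N$ as follows. Put $\pi(2^i)=2i-1$ for $i\ge1$, and send the remaining integers, in increasing order, to $2,4,6,\dots$. Let $A_2f_j:=j^{-a}f_{\pi(j)}$. This operator is injective and has dense range. Since $\pi(j)\le2j$, we have

$$\|A_2x\|=\|x\|_{-a},\qquad\|A_2x\|_a\le2^a\|x\|,\qquad A_2^*f_{2i-1}=2^{-ia}f_{2^i}.\tag{2.1}$$

Testing with $x=f_{2^i}$ shows that (1.2) holds only at level $0$, although the scale is generated by a power of $A_2^*A_2$.

Let $\beta(R):=\|I-RA\|_{X^\mu\to X}$ be the bias of a scheme. Then

$$\begin{gathered}\max\{\beta(R),\delta\|R\|\}\le e^{det}\le\beta(R)+\delta\|R\|,\\ (e^{ran})^2=\beta(R)^2+\delta^2\sum_js_j(R)^2.\end{gathered}\tag{2.2}$$

Both noise models therefore lead to the same question: how small can the singular numbers of $R$ be if $\beta(R)\le n^{-\mu}$? The relevant profile is

$$w_j(n,k):=n^a\max\Big\{1,\Big(\frac n{k+j}\Big)^\mu\Big\}.$$

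Put $\Omega^{det}(n,k):=w_1(n,k)$ and $\Omega^{ran}(n,k):=\big(\sum_{j\le n}w_j(n,k)^2\big)^{1/2}$. Since $w_j$ is nonincreasing in $j$, summing up to $Cn$, or up to $cn\ge1$, does not change the order of $\Omega^{ran}$.

**Lemma 1.** *Uniformly in $k\ge0$ and $0<\delta\le1$,*

$$\inf_{n\in\mathbb N}\{n^{-\mu}+\delta\,\Omega(n,k)\}\asymp\rho_k(\delta).$$

*Proof.* Put $h=k+1$. We have $\Omega^{det}\asymp n^a+h^{-\mu}n^{a+\mu}$. Comparing $\sum_{j\le n}(k+j)^{-2\mu}$ with an integral gives

$$\Omega^{ran}\asymp\begin{cases}n^{a+1/2},&\mu<1/2,\\ n^{a+1/2}\sqrt{\log(2+n/h)},&\mu=1/2,\\ n^{a+1/2}+h^{1/2-\mu}n^{a+\mu},&\mu>1/2.\end{cases}$$

For finitely many $0<\alpha_i\le1$ and $\gamma_i>0$, the infimum of $n^{-\mu}+\sum\alpha_in^{\gamma_i}$ has the order $\sum\alpha_i^{\mu/(\mu+\gamma_i)}$. This settles all cases except the logarithmic one.

In that case let $\ell=\log(2+N/h)$ and $n\asymp N\ell^{-1/(2a+2)}$. Then $\log(2+n/h)\asymp\ell$, and the decreasing and the increasing term both have the order $(\delta\sqrt\ell)^{1/(2a+2)}$. □

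## 3. Minimal errors: Lower bounds

We begin with a duality argument of Aubin–Nitsche type, applied to the residual that the scheme produces from pure noise.

**Lemma 2.** *Let $A:X\to X^a$ be bounded, and let a scheme have defect at most $k$. There is a subspace $\mathcal N\subset X$ of codimension at most $k$ such that every $u\in\mathcal N\cap X^{\max\{a,\mu\}}$ satisfies*

$$|\langle u-ARu,u\rangle|\le\beta(R)^{1+a/\mu}\,\|u\|_\mu\big(\|u\|_a+\|A\|_{X\to X^a}\|Ru\|\big).\tag{3.1}$$

*Proof.* Write $g=u-ARu$. By (1.3), $P_Wg$ lies in $W\ominus P_WAV$, a space of dimension $\dim W-\dim V$. Hence this many linear conditions on $u$ ensure $g\perp W$. A further $\dim V-\dim(V\cap W)$ conditions ensure $g\perp V$. Together these are at most $k$ conditions, and they define $\mathcal N$.

Let $u$ be as in the statement. Since $g\perp V$, we have $\langle g,x\rangle=\langle g,x-RAx\rangle$ for all $x\in X^\mu$. With the interpolation inequality this yields

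$$\|g\|_{-\mu}\le\beta(R)\|g\|\le\beta(R)\,\|g\|_{-\mu}^{\frac a{a+\mu}}\,\|g\|_a^{\frac\mu{a+\mu}}.$$

Therefore $\|g\|_{-\mu}\le\beta(R)^{1+a/\mu}\|g\|_a$. Now use $|\langle g,u\rangle|\le\|g\|_{-\mu}\|u\|_\mu$ and the triangle inequality for $\|g\|_a$. □

**Proposition 1.** *Consider a scheme for $A_1$ or $A_2$ with defect at most $k$ and $\beta(R)\le n^{-\mu}$. For $A_1$ put $p=0$. For $A_2$ let $p\ge0$ be an integer with $2^{-pa}\|R\|\le1/2$. Then*

$$s_j(R)\ge c\,w_j(n,k+p),\qquad1\le j\le cn.$$

*Proof.* Let $A$ denote either operator, and let $m=\lfloor2^{-1/\mu}n\rfloor$. For $x\in\operatorname{span}\{f_i:m/2<i\le m\}$ we have

$$\|x-RAx\|\le\tfrac12\|x\|,\qquad\|Ax\|\le(m/2)^{-a}\|x\|.$$

So $\|Ry\|\ge\frac12(m/2)^a\|y\|$ on a space of dimension at least $m/2$. This gives

$$s_j(R)\ge cn^a,\qquad1\le j\le cn.\tag{3.2}$$

Next put $q=2(p+k+j)$. If $(q/n)^{a+\mu}>1/4$, then $w_j(n,k+p)\le Cn^a$ and (3.2) suffices. Otherwise let

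$$Z=\operatorname{span}\{f_{2i-1}:p<i\le p+k+j\}.$$

A unit vector $u\in Z$ satisfies $\|u\|_\lambda\le q^\lambda$ for $\lambda\ge0$. Moreover, $A_1^*u=0$, and $\|A_2^*u\|\le2^{-pa}$ by (2.1). In both cases $|\langle ARu,u\rangle|\le1/2$. If also $u\in\mathcal N$, then (3.1) gives

$$\tfrac12\le n^{-(a+\mu)}q^\mu\big(q^a+2^a\|Ru\|\big)\le\tfrac14+2^an^{-(a+\mu)}q^\mu\|Ru\|.$$

Since $\dim(Z\cap\mathcal N)\ge j$, we conclude that $s_j(R)\ge2^{-a-2}n^{a+\mu}q^{-\mu}$, as required. □

**Theorem 1.** *For all $a,\mu>0$, $k\ge0$ and $0<\delta\le1$, and for both kinds of noise,*

$$e_k(A_1,\delta)\ge c\,\rho_k(\delta),\qquad e_k(A_2,\delta)\ge c\,\rho_{k+p}(\delta),$$

*where $p=\lceil a^{-1}\log_2(2/\delta)\rceil$.*

*Proof.* Take a scheme of defect at most $k$, and let $\varepsilon>0$ be its error. The right hand sides are bounded, so we may assume that $\varepsilon$ is below a small constant.

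Put $n=\lfloor\varepsilon^{-1/\mu}\rfloor$. By (2.2), $\beta(R)\le n^{-\mu}$ and $\|R\|\le1/\delta$. Hence Proposition 1 applies, with $p=0$ for $A_1$ and with the stated $p$ for $A_2$. Using (2.2) again, we obtain

$$\varepsilon\ge c\{n^{-\mu}+\delta\,\Omega(n,k+p)\}.$$

Lemma 1 completes the proof. □

For these operators the proportional oversampling of [11] is thus necessary, whichever orthonormal system is used.

**Corollary 1.** *Let $A=A_1$ or $A=A_2$. Let the noise be deterministic, or white with $\mu\ge1/2$. For each $C_0$ there are $c>0$ and $c_0<1$ such that, for small $\delta$, every scheme with error at most $C_0N^{-\mu}$ has defect at least $cN$. If in addition $V\subset W$, then $\dim V\le c_0\dim W$.*

*Proof.* By (1.4) and (1.5), the inequality $\rho_{k+p}\le CN^{-\mu}$ forces $k+p+1\ge cN$. Since $p=o(N)$, the first assertion follows.

The nonzero singular numbers of $R$ are the reciprocals of $s_j(P_WA|_V)\le j^{-a}$, $j\le\dim V$. Therefore (2.2) gives $\dim V\le CN$. For $V\subset W$ we obtain $\dim W-\dim V\ge cN\ge c'\dim V$. □

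## 4. Sections of maximal volume

For the upper bounds we need stable square sections of an arbitrary operator. Let $B$ be compact in a real Hilbert space $H$. A finite dimensional subspace $V$ is called *regular* if $P_VB|_V$ is invertible. Its *Galerkin operator* is $R=(P_VB|_V)^{-1}P_V$. The zero space is regular, with $R=0$.

We select $V$ by maximizing a determinant. For submatrices this is the maximal volume principle; see Goreinov and Tyrtyshnikov [7]. The use of minors of order two below parallels the treatment of the symmetric case by Mehrmann and Poloni [13]. Here $B$ has no symmetry. We maximize over all subspaces, and stationarity under rotations supplies the identity that takes its place.

**Lemma 3.** *Let $t>0$, and let the subspace $E$ be contained in some regular subspace. There is a regular $V\supset E$ whose Galerkin operator satisfies, with $P':=P_{V\ominus E}$,*

$$\|P'RP'\|\le\frac3t,\qquad\|B-BRB\|\le3t,\qquad\|P'RB\|\le2,\qquad\|BRP'\|\le2.\tag{4.1}$$

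*For $E=\{0\}$ the factors $P'$ may be omitted.*

*Proof.* Replacing $B$ by $B/t$, we assume $t=1$. Put $\operatorname{vol}(U):=|\det(P_UB|_U)|$ and $\operatorname{vol}(\{0\}):=1$.

*Existence of a maximizer.* We maximize the volume over finite dimensional $U\supset E$. The supremum is positive by assumption. We have $\operatorname{vol}(U)\le s_1(B)\cdots s_{\dim U}(B)$, and this product tends to zero as the dimension grows. Hence there is a maximizing sequence of spaces of one fixed dimension.

Choose orthonormal bases of these spaces which extend a fixed basis of $E$, and pass to weak limits $v_1,\dots,v_m$ along a subsequence. By compactness of $B$, the number $|\det(\langle Bv_j,v_i\rangle)|$ equals the supremum. In particular the $v_i$ are independent. This number is the volume of their span multiplied by their Gram determinant, which is at most $1$. So their span $V$ is a maximizer, and it is regular.

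*Adding and removing vectors.* The Schur complement $S=B-BRB$ satisfies $SP_V=P_VS=0$. The determinant formulas of Schur and Jacobi give

$$\begin{aligned}\operatorname{vol}(V\oplus Y)&=\operatorname{vol}(V)\,|\det(P_YS|_Y)|,&&Y\subset V^\perp,\\ \operatorname{vol}(V\ominus Y)&=\operatorname{vol}(V)\,|\det(P_YR|_Y)|,&&Y\subset V\ominus E.\end{aligned}$$

Let $M$ be either $S$ on $V^\perp$ or $P'RP'$ on $V\ominus E$. By maximality, every section of $M$ has determinant of modulus at most $1$.

Split $M=M_++M_-$ into its symmetric and skew parts. One dimensional sections show $\|M_+\|\le1$. For orthonormal $u,v$ spanning $Y$,

$$\det(P_YM|_Y)=\det(P_YM_+|_Y)+\langle M_-u,v\rangle^2.$$

Hence $\|M_-\|\le\sqrt2$ and $\|M\|\le1+\sqrt2$. This proves the first two bounds in (4.1).

*Rotating a vector.* Take unit vectors $v\in V\ominus E$ and $u\perp V$. Complete $v$ to an orthonormal basis of $V$, and replace it by $v\cos\theta+u\sin\theta$. The resulting space contains $E$. Let $G(\theta)$ be the matrix of the corresponding section of $B$. Since $|\det G(\theta)|$ is maximal at $\theta=0$,

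$$0=\operatorname{tr}\big(G(0)^{-1}G'(0)\big)=\langle RBu,v\rangle+\langle BRv,u\rangle.\tag{4.2}$$

The number $\det G(\pi/2)$ is the diagonal cofactor belonging to $v$ in the section of $B$ on $V\oplus\mathbb Ru$. Block inversion gives

$$\frac{\det G(\pi/2)}{\det G(0)}=\langle Rv,v\rangle\langle Su,u\rangle+\langle RBu,v\rangle\langle BRv,u\rangle.$$

By continuity this also holds when the larger section is singular. The left side and the first product both have modulus at most $1$. Together with (4.2) this yields

$$\langle RBu,v\rangle^2=\langle BRv,u\rangle^2\le2.$$

So $P'RB(I-P_V)$ and $(I-P_V)BRP'$ have norm at most $\sqrt2$. Since $P'RBP_V=P_VBRP'=P'$, the last two norms in (4.1) are at most $\sqrt3$. □

## 5. Self-regularization with prescribed defect

With $E=\{0\}$, Lemma 3 gives stability but does not ensure that $V$ approximates smooth elements. We enforce this by applying the lemma to a weighted operator. Let $E_n=\operatorname{span}\{f_1,\dots,f_n\}$, with orthogonal projection $P_n$.

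**Proposition 2.** *Let (1.2) hold at level $0$. For all $n\ge1$ and $k\ge0$ there is a scheme of defect at most $k$ such that*

$$\dim V=\dim W\le Cn,\qquad\beta(R)\le Cn^{-\mu},\qquad s_j(R)\le Cw_j(n,k)\quad(j\ge1).$$

*The constant depends only on $a$, $d$ and $D$.*

*Proof.* We may assume $k\le n$, since $w_j(n,k)=n^a$ for $k\ge n$. From (1.2) we have

$$\|z\|\le\|(I-P_n)z\|+d^{-1}n^a\|Az\|,\qquad z\in X.\tag{5.1}$$

*The scheme.* Put $F=AE_k$ and $A'=(I-P_F)A$, so that $A'$ vanishes on $E_k$. Define

$$Tf_i=\begin{cases}(n/i)^\mu f_i,&k<i\le n,\\ f_i,&\text{otherwise.}\end{cases}$$

Then $T\ge I$ and $(I-P_n)T=I-P_n$. Apply Lemma 3 to $B=TA'T$ with $t=n^{-a}$ and $E=\{0\}$. We obtain a space $\tilde V$ whose Galerkin operator $\tilde R$ satisfies

$$\|\tilde R\|\le3n^a,\qquad\|B(I-\tilde RB)\|\le3n^{-a},\qquad\|\tilde RB\|\le2,\qquad\|B\tilde R\|\le2.\tag{5.2}$$

Set

$$V=T\tilde V+E_k,\qquad W=T\tilde V+F.$$

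The defect is at most $k$.

Let $y\in X$ and $y'=(I-P_F)y$. For $v=T\tilde v+u$ with $\tilde v\in\tilde V$ and $u\in E_k$, the condition $Av-y\perp F$ reads $Au=P_F(y-AT\tilde v)$. It determines $u$ from $\tilde v$, and it implies

$$Av-y=A'T\tilde v-y'.\tag{5.3}$$

The remaining condition $Av-y\perp T\tilde V$ then becomes $B\tilde v-Ty'\perp\tilde V$, that is, $\tilde v=\tilde RTy'$. So $P_WA$ maps $V$ bijectively onto $W$, and this $v$ equals $Ry$.

*Dimension.* If $m=\dim\tilde V\ge1$, then $s_m(B)\ge\|\tilde R\|^{-1}\ge n^{-a}/3$. The operator $B-A$ has rank at most $3n$. For $m>3n$ it follows that

$$n^{-a}/3\le s_{m-3n}(A)\le D(m-3n)^{-a}.$$

Hence $\dim V\le m+k\le Cn$.

*Singular numbers.* By (5.2) and (5.3),

$$\|(I-P_n)v\|\le\|\tilde v\|\le3n^a\|Ty'\|,\qquad\|Av\|\le\|B\tilde v\|+\|P_Fy\|\le2\|Ty'\|+\|y\|.$$

Inserting these into (5.1) gives

$$\|Ry\|\le Cn^a\big(\|(T-I)(I-P_F)y\|+\|y\|\big).$$

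The minimax principle now yields $s_j(R)\le Cn^a(s_j(T-I)+1)=Cw_j(n,k)$.

*Bias.* Let $\|x\|_\mu\le1$. Since $RA=I$ on $E_k$, we may assume $P_kx=0$. Then $\tilde x=T^{-1}x$ satisfies $\|\tilde x\|\le n^{-\mu}$. For $y=Ax$ we have $Ty'=B\tilde x$, hence $\tilde v=\tilde RB\tilde x$. By (5.2) and (5.3),

$$\begin{aligned}\|(I-P_n)(x-v)\|&\le\|(I-\tilde RB)\tilde x\|\le3n^{-\mu},\\ \|A(x-v)\|&=\|A'T(\tilde x-\tilde v)\|\le\|B(I-\tilde RB)\tilde x\|\le3n^{-a-\mu}.\end{aligned}$$

Now (5.1) gives $\|x-v\|\le3(1+d^{-1})n^{-\mu}$. □

We arrive at the main result.

**Theorem 2.** *Let $a,\mu>0$. Every operator which obeys (1.2) at level $0$ satisfies*

$$e_k(A,\delta)\le C\rho_k(\delta),\qquad k\ge0,\quad0<\delta\le1,$$

*for both kinds of noise, with $C=C(a,\mu,d,D)$. For $A_1$ this is the exact order, uniformly in $k$ and $\delta$. In particular, the best Galerkin methods for $A_1$ have the errors*

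$$e_0^{det}\asymp\delta^{\frac\mu{2\mu+a}},\qquad e_0^{ran}\asymp\begin{cases}\delta^{\frac\mu{\mu+a+1/2}},&\mu<1/2,\\ \big(\delta\sqrt{\log(2/\delta)}\big)^{\frac1{2a+2}},&\mu=1/2,\\ \delta^{\frac\mu{2\mu+a}},&\mu>1/2.\end{cases}$$

*Proof.* By (2.2), the scheme of Proposition 2 has error at most $C\{n^{-\mu}+\delta\,\Omega(n,k)\}$. Lemma 1 gives the upper bound, and Theorem 1 gives the lower bound. □

For deterministic noise, no assumption on the decay of the singular numbers is needed.

**Corollary 2.** *Let $A$ be any compact operator in $X$ with $\|A\|\le1$. Let $s>0$ and $0<\delta\le1$. There is a regular subspace whose Galerkin solution satisfies*

$$\|x-Ry_\delta\|\le11\,\delta^{\frac s{2s+1}}$$

*for all $x=(A^*A)^{s/2}w$ with $\|w\|\le1$ and all $\|\xi\|\le1$. In this generality the order cannot be improved.*

*Proof.* Put $|A|=(A^*A)^{1/2}$, $t=\delta^{1/(2s+1)}$ and $T=\max\{1,(|A|/t)^s\}$. Let $P$ be the spectral projection of $|A|$ for $(t,\infty)$. Then $(I-P)T=I-P$ and

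$$\|z\|\le\|(I-P)z\|+t^{-1}\|Az\|,\qquad\|T^{-1}x\|\le t^s,\qquad\|T\|\le t^{-s}.$$

Apply Lemma 3 to $TAT$, and repeat the estimates of Proposition 2 with $k=0$ and $P$ in place of $P_n$. They give a bias of at most $6t^s$, and $\|R\|\le5t^{-1-s}$. Sharpness follows from Theorem 1 for $A_1$ with $\mu=sa$. □

## 6. Self-regularization without oversampling

Neither of our examples is an isomorphism along the scale. We now show that this is unavoidable. The tool is the constrained case of Lemma 3.

**Lemma 4.** *Let $B$ be compact in $H$, let $E$ be finite dimensional, and let $t>0$. Suppose that for every unit vector $u\in E$ there are $z,z'\in H$ with*

$$\|z\|,\|z'\|\le1/t,\qquad\|u-Bz\|\le\tfrac12,\qquad\|u-B^*z'\|\le\tfrac12.\tag{6.1}$$

*Then some regular $V\supset E$ satisfies $\|BR\|\le13$ and $\|R\|\le46/t$.*

*Proof.* We first find a regular space containing $E$. By (6.1), both $B$ and $B^*$ are injective on $E$. Let $B_Y$ be the section of $B$ on $Y=E+BE+B^*E$. The kernels of $B_Y$ and $B_Y^*$ have equal dimension and meet $E$ trivially. Hence $E+\ker B_Y$ and $E+\ker B_Y^*$ have a common complement in $Y$. Adding $E$ to it gives a common complement $U\supset E$ of the two kernels. If $v\in U$ and $B_Yv\perp U$, then $B_Yv\perp U+\ker B_Y^*=Y$, so $v=0$. Thus $U$ is regular.

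Now take $V$ from Lemma 3. For a unit vector $u\in E$ we have

$$\begin{aligned}BRu&=Bz-(B-BRB)z+BR(u-Bz),\\ P'Ru&=P'RBz+P'R(u-Bz),\\ R^*u&=(BR)^*z'+R^*(u-B^*z').\end{aligned}$$

We use these together with (4.1) and $R=RP_E+RP'=P_ER+P'R$.

The first identity gives $\|BR\|\le\frac32+3+\frac12\|BR\|+2$, so $\|BR\|\le13$. The second gives $\|P'R\|\le\frac2t+\frac12\|P'R\|+\frac3t$, so $\|P'R\|\le10/t$. The third gives $\|R\|\le\frac{13}t+\frac12\|R\|+\frac{10}t$, so $\|R\|\le46/t$. □

**Theorem 3.** *Suppose that $A$ is an isomorphism of $X^{-a}$ onto $X$ and of $X$ onto $X^a$. There are an integer $K\ge2$ and regular subspaces*

$$E_{K^i}\subset V_i\subset E_{K^{i+1}},\qquad i=0,1,\dots,$$

*with the following property. For $n=K^i$, all $\mu>0$, $-a\le\nu\le\mu$, $\|x\|_\mu\le1$ and $\|\xi\|\le1$, the Galerkin solution in $V_i$ satisfies*

$$\|x-R_iy_\delta\|_\nu\le C\big(n^{-(\mu-\nu)}+\delta n^{\nu+a}\big).\tag{6.2}$$

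*For white noise, the root mean square error obeys the same bound with $\delta\sqrt n$ in place of $\delta$. In both cases $n\asymp N$ gives the optimal order $N^{-(\mu-\nu)}$.*

*Proof.* Let $H=E_{Kn}$ and $B=P_{Kn}A|_H$. For a unit vector $u\in E_n$ we have $\|A^{-1}u\|\le C\|u\|_a\le Cn^a$. With $z=P_{Kn}A^{-1}u$ it follows that

$$\|u-Bz\|\le C\|(I-P_{Kn})A^{-1}u\|_{-a}\le CK^{-a},$$

where $C$ does not depend on $K$. By duality $A^*$ has the same mapping properties as $A$, so the same argument provides $z'$. For a large fixed $K$, condition (6.1) therefore holds with $t\asymp n^{-a}$.

Lemma 4 gives a space $V_i$ between $E_n$ and $E_{Kn}$ with $\|R_i\|\le Cn^a$ and

$$\|AR_i\|\le13+\|(I-P_{Kn})A\|\,\|R_i\|\le C.$$

Since $R_i$ maps into $E_{Kn}$, we get

$$\|R_iy\|_\nu\le(Kn)^{\nu+a}\|R_iy\|_{-a}\le Cn^{\nu+a}\|y\|.$$

Since $E_n\subset V_i$, we have

$$x-R_iAx=(I-P_n)x-R_iA(I-P_n)x,$$

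and $\|A(I-P_n)x\|\le Cn^{-(\mu+a)}$. This proves (6.2). For white noise, use in addition $\operatorname{rank}R_i\le Kn$. □

The spaces $V_i$ are nested, so they are spanned by initial segments of one orthonormal basis. Hence the error bounds of [11, Theorem 3] hold with equal trial and design spaces, for all $\mu$ at once. The restriction to a subsequence of dimensions cannot be dropped: if $A^*=-A$, then every section of odd order is singular.

For operators satisfying (1.2) at all levels, we obtain a dichotomy.

**Theorem 4.** *Let (1.2) hold at every level $\lambda\in\mathbb R$. Let the noise be deterministic with $\mu>0$, or white with $\mu>1/2$.*

1. *If $A$ has dense range in $X$, then $e_0(A,\delta)\le CN^{-\mu}$.*
2. *Otherwise $e_0(A,\delta)\asymp\delta^{\mu/(2\mu+a)}$.*

*Proof.* On the complexification of $X$ consider $G(\zeta)=L^\zeta AL^{a-\zeta}$. Its norm is finite and constant on vertical lines. Its matrix elements between finite combinations of the $f_j$ are entire and bounded on vertical strips. By the three lines theorem $G$ is locally bounded, hence analytic and norm continuous.

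Each $G(\lambda)$, $\lambda\in\mathbb R$, is bounded below. Among operators bounded below, the invertible ones form an open and closed set. So $A:X^{\lambda-a}\to X^\lambda$ is onto either for all $\lambda$ or for none. Dense range means that it is onto for $\lambda=0$, and then Theorem 3 applies.

Otherwise put $\sigma=\max\{a,\mu\}$. The range at level $-\sigma$ is a proper closed subspace of $X^{-\sigma}$. Hence there is $u\in X^\sigma$ with $\|u\|=1$ and $u\perp AX$. For a Galerkin scheme with error $\varepsilon$, Lemma 2 and (2.2) give

$$1\le C\varepsilon^{1+a/\mu}(1+\varepsilon/\delta).$$

Thus $\varepsilon\ge c\delta^{\mu/(2\mu+a)}$. Theorem 2 gives the matching upper bound. □

## 7. Application to Abel's equation of arbitrary order

Let $X=L_2(0,1)$ and

$$Ax(r)=J^ax(r):=\frac1{\Gamma(a)}\int_0^r(r-\tau)^{a-1}x(\tau)\,d\tau,\qquad a>0.$$

Up to reflection, $a=1/2$ is the equation of [11, Section 7]. As there, we take for $f_j$ the right singular functions. Since $s_j(A)\asymp j^{-a}$, see [5], condition (1.2) holds at level $0$.

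Theorem 3 does not apply in general, because the ranges of $A$ and $A^*$ carry boundary conditions at opposite ends of the interval. Lemma 4, however, needs only approximate solvability.

**Theorem 5.** *For every $a>0$ and $n\ge1$ there is a regular space $V\supset E_n$ for $J^a$ with $\dim V\le Cn$ and $\|R\|\le Cn^a$. For every $\mu>0$ and $n\asymp N$, Galerkin's method in this space has error at most $CN^{-\mu}$, for both kinds of noise.*

*Proof.* We verify (6.1) for $B=A$. A unit vector $u\in E_n$ has the form $u=A^*z'$ with $\|z'\|\le Cn^a$.

The operator $A^*$ maps $L_2$ boundedly into the Sobolev space $H^a(0,1)$. Indeed, on $(0,1)$ it is a convolution with a kernel whose Fourier transform, after a smooth cut-off, is $O((1+|\omega|)^{-a})$. By interpolation, $\|u\|_{H^\theta}\le Cn^\theta$ for $\theta=\min\{a,1/4\}$. Extension by zero is bounded from $H^\theta(0,1)$ to $H^\theta(\mathbb R)$ for $0\le\theta<1/2$, see [10, Chapter 1]. We extend $u$ in this way.

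Choose $\phi\in C_0^\infty(0,1)$ with integral $1$. On $(0,\infty)$ put $\psi=J^{m-a}\phi^{(m)}$, where $m=\lceil a\rceil$. Then $J^a\psi=\phi$. The function $\psi$ is integrable, since it is bounded and $O(r^{-a-1})$ at infinity. For $h>0$ let $z$ be the restriction to $(0,1)$ of $u*\big(h^{-a-1}\psi(\cdot/h)\big)$. On $(0,1)$ we have $Az=u*\big(h^{-1}\phi(\cdot/h)\big)$, so

$$\|z\|\le Ch^{-a},\qquad\|u-Az\|\le C(hn)^\theta.$$

Taking $h=c/n$ gives (6.1) with $t\asymp n^{-a}$.

Lemma 4 yields $V\supset E_n$ with $\|R\|\le Cn^a$. The dimension bound follows from $s_{\dim V}(A)\ge\|R\|^{-1}$. The error is estimated as in Theorem 3 with $\nu=0$. □

## 8. Concluding discussion

The oversampling in [11] plays two different roles. For isomorphisms along the scale it compensates for a basis that was not adapted to the operator, and Theorem 3 removes it. Under the inequalities (1.2) alone it cannot be removed, since Corollary 1 then requires a defect proportional to the information complexity $N$.

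The reason is visible in Lemma 2. A trial space with small bias must nearly contain all smooth elements. Some of these may be almost orthogonal to the range of $A$. Used as test elements, they give equations that carry almost no signal, and solving those equations amplifies the noise by an additional factor of order $(n/j)^\mu$ in the $j$th direction. Deterministic noise can concentrate in the worst direction. White noise averages the squares of these factors, which explains the threshold $\mu=1/2$.

The upper bounds are existence results, and we give no efficient procedure for maximizing the volume. All the spaces depend on $A$. Those of Theorem 2 also depend on $\mu$ and $\delta$, and they need not be nested. For $k>0$ they form square schemes with $V$ and $W$ in general different; we have not shown that $\rho_k$ can be attained for every $k$ under the extra constraint $V\subset W$. Finally, the lower bounds concern the error in $X$. Their analogues in $X^\nu$, $\nu\ne0$, are not determined here.
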